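# What Survives Aggregation: The Exact Limit of Macroscopic Prediction without Microscopic Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Many time series are sums over a large number of units with nonlinear dynamics. We determine how well such a sum can be forecast from its entire past, by any method. Consider any stationary micro-model of finite variance that either has finite differential entropy rate or is integer-valued and nondegenerate. As the number of units grows, the optimal error per unit converges to Kolmogorov's linear prediction error of the micro-model *with its zero-entropy component removed*. This follows from a central limit theorem for entropy rates that needs neither mixing nor ergodicity. For exact counts from a mixing finite-state model, we drop the nondegeneracy condition and show that the limit is the linear error times an explicit algebraic number. For noisy totals of weakly interacting, nonstationary units, we bound the advantage of nonlinear forecasting uniformly in the length of the record.

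## 1 Introduction

Infection counts, insurance claims and store revenues are totals over many individual histories. Yang, Kiyavash, Song and He [23] proposed to predict such macro series by summing the outputs of micro-models, trained by conditional stochastic optimization (CSO). They argued that learning from macro data alone (Macro-SL) is handicapped because aggregation hides the micro dynamics. They supported this with an example and experiments, while their theory concerns the optimizer.

**How much does aggregation hide?** Give Macro-SL unlimited training data, unlimited computation and the infinite past of the macro series. The error that remains is caused by aggregation itself. Comparing it with the error of the best micro-model measures the value of micro data.

**Why is the central limit theorem not enough?** That theorem describes a fixed time window as the number $N$ of units grows. A forecaster may use a history far longer than $N$, and may exploit the exact digits of the data. Each possibility changes the answer. Two micro-models with the same Gaussian limit can have limiting macro errors that differ by an arbitrarily large factor.

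**The lack of a nonlinear theory.** Earlier work comes from two directions.

- **Aggregation of time series.** The comparison of macro and micro forecasts goes back at least to [11] and is well understood for linear models [15]. Granger and Lee [10] found that aggregation tends to weaken nonlinearity. Ahmed and Nozari [1] proved that the averaged dynamics of a broad family of stochastic systems become linear. To our knowledge, the optimal error given the whole macro history has not been determined.
- **Entropic limit theorems.** Entropy bounds nonlinear prediction errors from below [13, 19]. The entropic central limit theorems for densities [2] and lattices [8] are fixed-dimensional. Bounds proportional to the dimension are known under a Poincaré inequality [5], which we do not assume. The closest precedent for entropy rates is due to Lindenstrauss, Meiri and Peres [14], who show that convolutions of ergodic measures with enough entropy on the circle approach maximal entropy.

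**Our Contributions.** Theorem 2 gives the limit of the optimal macro error for general stationary micro-models. Aggregation preserves the deterministic component of the dynamics perfectly, and reduces the rest to its covariance. The theorem extends the entropic central limit theorems of [2, 8] from random variables to stationary processes. Theorem 3 solves the problem for all mixing finite-state models with integer labels, where an arithmetic effect also survives. Theorem 4 is a finite-$N$ bound for interacting units. It shows that noise on the scale of a single unit's contribution destroys the arithmetic effect.

## 2 Macro-Prediction of Time Series

### 2.1 Problem Setting

A *micro-model* is a stationary process $(\xi_t,Y_t)_{t\in\mathbb Z}$. The macro features $\xi_t$ lie in a standard Borel space and may be absent. The micro labels satisfy $Y_t\in\mathbb R^d$ and $\mathbb E|Y_0|^2<\infty$. Given the path $\xi$, the units $Y^1,Y^2,\dots$ are independent copies of $Y$. We do not assume ergodicity, so each unit may have its own random parameters.

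The macro label and the optimal macro error per unit are
$$S_t=\sum_{j=1}^N Y_t^j,\qquad \mathcal E_N=\frac1N\,\mathbb E\big|S_0-\mathbb E[S_0\mid S_{<0},\xi]\big|^2. \tag{1}$$
Thus $\mathcal E_N$ is the Bayes risk of Macro-SL. With all micro histories available, the optimal forecast is $\sum_j\mathbb E[Y_0^j\mid Y^j_{<0},\xi]$. This is a sum of micro-model outputs, so it minimizes the squared-loss CSO objective over unrestricted micro-models. Its error per unit is $\mathcal E_1$ for every $N$. The value of micro data is therefore the ratio $\mathcal E_N/\mathcal E_1$.

Throughout, $Z$ is standard Gaussian white noise independent of everything else, and $\|\cdot\|_p$ is the $L^p$ norm.

**Example 1** (Two populations). *Let $Y_t=\sqrt2\cos\theta_t+\sigma Z_t$, with $\theta_t$ stationary and uniform modulo $2\pi$. In the seasonal model, $\theta_{t+1}=\theta_t+\omega$, where each unit has its own independent uniform frequency $\omega$. In the chaotic model, $\theta_{t+1}=2\theta_t$. In both, $S/\sqrt N$ converges in law to Gaussian white noise of variance $1+\sigma^2$. We will see that $\mathcal E_N=\sigma^2$ in the first model, while $\mathcal E_N\to1+\sigma^2$ in the second.*

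### 2.2 The Deterministic Component

Let $q_m$ round each coordinate down to a multiple of $1/m$ and clip it to $[-m,m]$. For a square-integrable process $X$ that is jointly stationary with $\xi$, define
$$D(X)_t=\lim_{m\to\infty}\ \lim_{k\to\infty}\mathbb E\big[q_m(X_t)\mid (q_m(X_s))_{s\le -k},\ \xi\big]. \tag{2}$$
This is the part of $X$ that can be forecast arbitrarily far ahead from records of finite precision.

**Proposition 1** (after Rokhlin and Sinai [18]). *The limits in (2) exist in $L^2$. For any finite family of processes jointly stationary with $\xi$, there is a shift-invariant $\sigma$-field $\Pi\supseteq\sigma(\xi)$ such that $D(X)_t=\mathbb E[X_t\mid\Pi]$ for every square-integrable stationary function $X$ of the family. In particular, $D$ is linear.*

Here $\Pi$ is the Pinsker $\sigma$-field relative to $\xi$, which is generated by the processes of zero entropy rate. Appendix A gives a proof.

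Set $R=Y-D(Y)$. Given $\xi$, let $G$ be a centered Gaussian process with the conditional covariance of $R$, and let
$$\Sigma=\Sigma(\xi)=\operatorname{Cov}(G_0\mid G_{<0},\xi).$$
Equivalently, $\Sigma$ is the error covariance of the best linear forecast $\mathsf L_\xi(R_{<0})$ of $R_0$, with coefficients depending on $\xi$. For $d=1$ without features, the Kolmogorov–Szegő formula gives
$$\Sigma=\exp\Big(\frac1{2\pi}\int_0^{2\pi}\log s_R(\omega)\,d\omega\Big). \tag{3}$$
Here $s_R$ is the density, with respect to $d\omega/2\pi$, of the absolutely continuous part of the spectral measure of $R$.

By (2), the whole path $D(S)$ is a function of $(S_{<0},\xi)$. Hence
$$\widehat S_0=D(S)_0+\mathsf L_\xi\big((S-D(S))_{<0}\big) \tag{4}$$
is a valid macro forecast. By linearity, $S-D(S)=\sum_jR^j$, and the $R^j$ are centered and i.i.d. given $\xi$. The error covariance of (4) given $\xi$ is therefore exactly $N\Sigma$. Our main result is that, asymptotically, no forecast does better.

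## 3 Provable Limits of Macro-Prediction

### 3.1 The Limit for General Micro-Models

Write $\bar h(X)=\lim_T T^{-1}h(X_{1:T}\mid\xi)$ for the entropy rate given $\xi$. By subadditivity, the limit is also the infimum over $T$. We use Shannon entropy for counts and differential entropy otherwise.

For integer labels, call a finitely supported sequence $w:\mathbb Z\to\mathbb Z^d$ a *move* if
$$\mathbb E\log\pi_w(\xi)>-\infty,\qquad \pi_w(\xi)=1-\mathrm{TV}\big(\mathcal L(Y\mid\xi),\mathcal L(Y+w\mid\xi)\big).$$
Without features, this says only that the laws of $Y$ and $Y+w$ are not mutually singular.

**Assumption 1.** *Either (a) $Y$ has finite differential entropy rate given $\xi$, or (b) $Y$ is $\mathbb Z^d$-valued and its moves generate a subgroup of finite index in the group of finitely supported sequences.*

Condition (a) holds for every micro-model once arbitrarily weak Gaussian noise is added to the labels. For scalar labels without features, (b) holds for every nonzero count process whose events are reported independently with a probability in $(0,1)$. It also holds for Poisson counts driven by any positive stationary hidden intensity.

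**Theorem 2** (Limit of macro-prediction). *Under Assumption 1:*

(i) *$\mathcal E_N\le\mathbb E\operatorname{tr}\Sigma$ for every $N$, and*
$$\lim_{N\to\infty}\mathcal E_N=\mathbb E\operatorname{tr}\Sigma .$$

(ii) *The following limit exists and is finite:*
$$\lim_{N\to\infty}\Big(\bar h(S)-\frac d2\log N\Big)=\frac12\,\mathbb E\log\det(2\pi e\,\Sigma).$$

The proof is in Appendix B. Applying the theorem to blocks of consecutive labels gives the same conclusion at every finite forecast horizon.

Part (i) says when micro data help. Since $\mathbb E\operatorname{tr}\Sigma$ is the error of (4) at $N=1$, aggregation is asymptotically free if and only if (4) is already optimal for a single unit. Any further predictability of a unit is lost entirely.

It also says when large aggregates behave linearly. Take $d=1$ without features. The processes $R$ and $D(Y)$ are uncorrelated, so $s_Y=s_R+s_{D(Y)}$. By (3), ordinary linear forecasting is asymptotically optimal if and only if $D(Y)$ has a singular spectral measure.

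### 3.2 Exact Counts from Finite-State Models

Assumption 1 cannot be dropped, but for finite-state models we can say exactly what happens without it. Let $(x_t)$ be a stationary, irreducible, aperiodic Markov chain on a finite set. Let $Y_t=g(x_t)$ for a nonconstant integer-valued $g$, with no macro features.

A *path* is a bi-infinite sequence of states whose transitions all have positive probability. Two paths are *equivalent* if they differ at finitely many times. For equivalent paths set
$$w(p,p')=\sum_t\big(g(p_t)-g(p'_t)\big)z^t\in\mathbb Z[z,z^{-1}].$$
Let $f$ be the greatest common divisor of all $w(p,p')$, normalized to be a polynomial with $f(0)\neq0$. Its Mahler measure is $\mathrm{Mah}(f)=\exp\int_0^1\log|f(e^{2\pi iu})|\,du$. Let $\mathcal E_{\rm lin}$ be the error per unit of the best affine macro forecast, which is (3) with $s_Y$ in place of $s_R$.

**Theorem 3** (Arithmetic correction). *For every such model, with roots counted by multiplicity,*
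$$\lim_{N\to\infty}\mathcal E_N=\mathcal E_{\rm lin}\prod_{f(\alpha)=0,\ |\alpha|<1}|\alpha|^2,$$
$$\lim_{N\to\infty}\Big(\bar h(S)-\frac12\log N\Big)=\frac12\log(2\pi e\,\mathcal E_{\rm lin})-\log\mathrm{Mah}(f).$$

The proof is in Appendix C. For these models, nonlinear forecasting keeps an advantage in large populations precisely when $f$ has a root in the open unit disc.

### 3.3 Finite and Interacting Populations

We now drop stationarity and independence between units. Let the real labels $Y_t^j\in L^6$, for $j\le N$ and $t\le T$, be functions of independent shocks $e_1,e_2,\dots$. A superscript $(i)$ means that $e_i$ is replaced by an independent copy $e_i'$. Following the dependence measure of [22], put $c_{jt,i}=\|Y_t^j-(Y_t^j)^{(i)}\|_6^{1/2}$.

**Assumption 2.** *$\sum_i c_{jt,i}\le1$ for every $(j,t)$, and $\sum_{j,t}c_{jt,i}\le1$ for every $i$.*

After rescaling the labels by a constant, this covers units on a lattice where the effect of each local shock decays exponentially in time and distance. Suppose the published series is $V=S_{1:T}+\sqrt v\,Z_{1:T}$. Let $\mathcal E^{\rm lin}_t$ and $\mathcal E^{\rm opt}_t$ be the mean squared errors of the best affine and the best unrestricted forecasts of $V_t$ from $V_{1:t-1}$.

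**Theorem 4** (Finite-$N$ bound). *Under Assumption 2, let $\gamma$ be the Gaussian law with the mean and covariance of $V$, and let $\rho=N/\lambda_{\min}(\operatorname{Cov}V)$. For all $N$, $T$ and $v>0$,*
$$\frac1T\sum_{t=1}^T\log\frac{\mathcal E_t^{\rm lin}}{\mathcal E_t^{\rm opt}}\ \le\ \frac2T\,\mathrm{KL}\big(\mathcal L(V)\,\|\,\gamma\big)\ \le\ \frac{18\rho(1+\rho)}{v}.$$

The proof is in Appendix D. If each unit has measurement noise of variance $\sigma^2$, then $v=N\sigma^2$ and $\rho\le\sigma^{-2}$, so the nonlinear gain is $O(1/N)$. If $\operatorname{Cov}S\succeq cNI$, the gain is $O(1/v)$ for every population size. Section 4 shows that the rate $1/N$ and the threshold $v\asymp1$ are both sharp.

**Remark.** These results concern Bayes risks, so their lower bounds apply to every learning method. Theorem 2 gives no rate. We do not classify integer processes that fall under neither Assumption 1(b) nor Theorem 3. Assumption 2 excludes strong feedback, such as a supercritical outbreak.

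## 4 Worked Examples

### 4.1 Seasonal and Chaotic Units

In the seasonal model of Example 1, the cosine is a function of the zero-entropy map $(\theta,\omega)\mapsto(\theta+\omega,\omega)$. It is therefore $\Pi$-measurable, and $R=\sigma Z$. Fresh noise cannot be forecast, so $\mathcal E_N=\sigma^2$ for every $N$. This is the perfect filtering phenomenon of [7].

The chaotic model is a function of an i.i.d. sequence, through the binary digits of $\theta_t/2\pi$. By (2), $D$ is constant on functions of finitely many terms of such a sequence, and hence on their $L^2$ limits. Thus $R=Y$ and $\mathcal E_N\to1+\sigma^2$. In the limit, no macro forecast beats the constant zero.

A single chaotic unit is easy to forecast. The signal $x_t=\sqrt2\cos\theta_t$ obeys $x_{t+1}=\sqrt2(x_t^2-1)$, a $4$-Lipschitz map of $[-\sqrt2,\sqrt2]$. Applying this map to the clipped last label gives $\mathcal E_1\le17\sigma^2$. The value of micro data is therefore unbounded as $\sigma\to0$.

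### 4.2 Repeated Claims and the Noise Threshold

Suppose i.i.d. Bernoulli events each produce one claim immediately, one a day later and one three days later. Then $f=1+z+z^3$, whose only root in the unit disc is $-0.6823\ldots$. In a large population, the optimal error is $0.4655\ldots$ times the linear error.

To locate the noise threshold, take $Y_t=e_t+3e_{t-1}$ with i.i.d. uniform signs $e_t$. Assumption 2 holds after rescaling, and $\operatorname{Cov}S\succeq4NI$. The linear error for $V$ is at least $9N$.

Put $B_t=\sum_je^j_t$ and choose $Q=3^L\in[100\sqrt N,300\sqrt N)$. Telescoping gives
$$\sum_{k=0}^{L-1}(-3)^kV_{t-k}=B_t-(-3)^LB_{t-L}+\eta,\qquad \mathbb E\eta^2\le vQ^2/8 .$$
Let $\widehat B_t\in[-Q/2,Q/2)$ be the residue of the left side modulo $Q$. Then $|\widehat B_t-B_t|$ is at most $3|\eta|$ when $|B_t|\le Q/4$, and at most $3|B_t|$ otherwise. Since $\mathbb EB_t^4\le3N^2$,
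$$\mathbb E(\widehat B_t-B_t)^2\le 9vQ^2/8+27N/625 .$$
For $v\le10^{-7}$, the forecast $3\widehat B_t$ of $V_{t+1}$ has error below $2N$, for every $N$. A small constant noise thus preserves the nonlinear gain, while by Theorem 4 a large constant noise makes it arbitrarily small.

### 4.3 The Rate $1/N$

Take $Y_t=e_t+e_{t-1}e_{t-2}$ with i.i.d. uniform signs, and $v=N$. Then $V$ is uncorrelated with variance $3N$. Moreover, $\mathbb E[V_tV_{t-1}V_{t-2}]=N$ and $\mathbb E[V_{t-1}^2V_{t-2}^2]=O(N^2)$. Regression on $V_{t-1}V_{t-2}$ lowers the error by at least a positive constant, which is a relative gain of order $1/N$.

## Statement of Broader Impact

**Application.** For large populations satisfying Assumption 1, a more expressive macro model can improve on linear forecasting only through macro features and deterministic structure. Other gains require micro data.

**Ethics.** Theorem 4 limits what can be forecast from noisy totals. It is not a privacy guarantee for individuals.

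# Appendix

## A Proof of Proposition 1

Work on the joint path space of the family and $\xi$. For finite-valued stationary processes $A,B$ on this space, the chain rule gives
$$h(A_{1:T},B_{1:T}\mid\xi)=h(B_{1:T}\mid\xi)+\sum_{t=1}^T h(A_t\mid A_{1:t-1},B_{1:T},\xi).$$
Stationarity and martingale convergence then yield Pinsker's formula
$$\bar h(A,B)=\bar h(B)+h(A_0\mid A_{<0},B,\xi), \tag{5}$$
where the last term conditions on the whole path $B$. Let $\Pi$ be generated by $\xi$ and all finite-valued stationary $B$ with $\bar h(B)=0$. Such processes are closed under shifts and under forming pairs.

If $\bar h(B)=0$, then (5) gives $h(A_0\mid A_{<0},B,\xi)\ge\bar h(A)=h(A_0\mid A_{<0},\xi)$, so equality holds. Summing over $k$ consecutive times gives $I(A_{1:k};B\mid A_{\le0},\xi)=0$. The fields $\sigma(B,\xi)$ form a directed family generating $\Pi$. Hence, for vector-valued $A$,
$$\mathbb E[A_0\mid A_{\le-k},\xi]=\mathbb E[A_0\mid A_{\le-k},\Pi].$$
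As $k\to\infty$, the left side converges in $L^2$ to a variable $F$ that is measurable with respect to $\mathcal T=\bigcap_k\sigma(A_{\le-k},\xi)$. The identity shows that $\mathbb E[F\mid\Pi]=\mathbb E[A_0\mid\Pi]$.

Now let $B_0$ be the indicator of an event in $\mathcal T$, and let $B_t$ be its shifts. The whole path $B$ is $\mathcal T$-measurable, so (5) gives $\bar h(A,B)=\bar h(B)+\bar h(A)$. With the roles exchanged, it gives $\bar h(A,B)=\bar h(A)$. Thus $\bar h(B)=0$ and $\mathcal T\subseteq\Pi$. We conclude that
$$\mathbb E[A_t\mid\Pi]=\lim_{k\to\infty}\mathbb E[A_t\mid A_{\le-k},\xi]\quad\text{for finite-valued }A. \tag{6}$$
Apply (6) to $A=q_m(X)$ and use $q_m(X_t)\to X_t$ in $L^2$. ∎

## B Proof of Theorem 2

Write $\bar S=S/\sqrt N$. We first bound the entropy rate of $\bar S+\sigma Z$ from below. We then remove the noise, separately for densities and for counts.

### B.1 A Technical Lemma

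Fix $\sigma>0$ and $T$. For a square-integrable process $X$ and a $\sigma$-field $\mathcal C$, define $J(X\mid\mathcal C)\ge0$ by
$$\tfrac T2J(X\mid\mathcal C)^2=I\big(X_{1:T};(X+\sigma Z)_{1:T}\mid\mathcal C\big)=h\big((X+\sigma Z)_{1:T}\mid\mathcal C\big)-h(\sigma Z_{1:T}).$$
This quantity decreases as $\mathcal C$ grows, and is unchanged when a $\mathcal C$-measurable process is added to $X$. The next lemma is a form of the continuity principle in [17].

**Lemma 5.** *$|J(X\mid\mathcal C)-J(X'\mid\mathcal C)|\le\sigma^{-1}\max_{1\le t\le T}\|X_t-X_t'\|_2$.*

**Proof.** Rescale to $\sigma=1$, condition on $\mathcal C$, and regard $X,X'$ as vectors. Let $q$ be the density of $X'+Z$, and let $F(x)=\mathrm{KL}(\mathcal N(x,I)\|q)$, which is finite and nonnegative. The function $\log q(y)+|y|^2/2$ is a log-Laplace transform and hence convex. So $F(x)-|x|^2/2$ is concave, and for each $x'$ there is a vector $a$ with
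$$F(x)\le F(x')+a\cdot(x-x')+|x-x'|^2/2\quad\text{for all }x.$$
Taking $x=x'-a$ shows $|a|^2\le2F(x')$. Therefore $\sqrt{2F}$ is $1$-Lipschitz.

We have $I(X;X+Z)\le\mathbb EF(X)$ and $I(X';X'+Z)=\mathbb EF(X')$. Average over $\mathcal C$, apply Minkowski's inequality, and exchange the roles of $X$ and $X'$. ∎

### B.2 The Aggregate with Noise

**Lemma 6.** *For every micro-model and every $\sigma>0$,* $\ \liminf_N\bar h(\bar S+\sigma Z)\ge\bar h(G+\sigma Z)$.

**Proof.** We use a martingale approximation, as in [9], and condition on the past of every summand, as in [14].

**Approximation.** Fix $\eta>0$. Choose $A=q_m(Y)$ with $\|A_0-Y_0\|_2\le\eta$, and let $\mathcal F_t=\sigma(A_{\le t},\xi)$. By (6), there is $b$ with $\|\mathbb E[A_0\mid\mathcal F_{-b}]-D(A)_0\|_2\le\eta$. Define
$$M_{s,k}=\mathbb E[A_{s+k}\mid\mathcal F_s]-\mathbb E[A_{s+k}\mid\mathcal F_{s-1}],\qquad R_t'=\sum_{k=0}^{b-1}M_{t-k,k}=A_t-\mathbb E[A_t\mid\mathcal F_{t-b}].$$
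Since $D$ is an orthogonal projection,
$$\|R_t'-R_t\|_2\le2\eta,\qquad\|Y_t-D(A)_t-R_t'\|_2\le2\eta. \tag{7}$$
The vectors $M_s=(M_{s,k})_{0\le k<b}$ are bounded stationary martingale differences.

Perform this construction for each unit. Let $\bar M$ and $\bar R'$ be the sums over units divided by $\sqrt N$. Put $\mathcal G_s=\bigvee_{j\le N}\mathcal F_s^j$ and $\mathcal C=\mathcal G_{-b}$. Each path $D(A^j)$ is $\mathcal C$-measurable. The remainders $Y^j-D(A^j)-R'^j$ are i.i.d. given $\xi$, and their conditional mean is also $\mathcal C$-measurable. After subtracting that mean, (7) and Lemma 5 give
$$J(\bar S\mid\xi)\ge J(\bar S\mid\mathcal C)\ge J(\bar R'\mid\mathcal C)-2\eta/\sigma. \tag{8}$$

**One-step limit.** Given $\mathcal G_{s-1}$, the vectors $M_s^j$ are independent, centered and bounded. By the law of large numbers given $\xi$, the average of their conditional covariances converges almost surely to $C_s=\mathbb E[M_sM_s^\top\mid\xi]$. Lindeberg's theorem and the convergence of second moments give almost sure convergence in the Wasserstein distance $W_2$. By bounded convergence,
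$$\varepsilon_N^2:=\mathbb E\,W_2^2\big(\mathcal L(\bar M_s\mid\mathcal G_{s-1}),\mathcal N(0,C_s)\big)\longrightarrow0 .$$
By stationarity, $\varepsilon_N$ does not depend on $s$.

**Sequential coupling.** Optimal couplings can be chosen measurably in their marginals [21, Corollary 5.22]. For each $s>-b$, use $\mathcal G_s$ and a fresh uniform variable to construct $\Gamma_s$ so that, given $\mathcal G_{s-1}$, the pair $(\bar M_s,\Gamma_s)$ is an optimal coupling of the two laws above.

Given $\mathcal G_{s-1}$ and all earlier uniform variables, $\Gamma_s$ has law $\mathcal N(0,C_s)$, which depends only on $\xi$. Hence, given $\mathcal C$, the $\Gamma_s$ are independent with these laws.

For $t\ge1$, set $G_t'=\sum_{k<b}\Gamma_{t-k,k}$. Then $\|G_t'-\bar R'_t\|_2\le b\varepsilon_N$. The $M_s$ are uncorrelated given $\xi$, so the law of $G'$ given $\mathcal C$ is centered Gaussian with covariance $\operatorname{Cov}(R'\mid\xi)$. In particular, $J(G'\mid\mathcal C)=J(G'\mid\xi)$.

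A conditionally Gaussian pair with the covariance of $(R,R')$ couples $G$ and $G'$ within $2\eta$ in $L^2$ at each time. Two more applications of Lemma 5 turn (8) into
$$J(\bar S\mid\xi)\ge J(G\mid\xi)-(4\eta+b\varepsilon_N)/\sigma .$$
The error term does not depend on $T$. Let $T\to\infty$, then $N\to\infty$, then $\eta\to0$. ∎

### B.3 Removing the Noise: Densities

For a square-integrable vector $X\in\mathbb R^n$, let $\mathrm{mmse}_X(v)=\mathbb E|X-\mathbb E[X\mid X+\sqrt vZ]|^2$. The identity of [12] states that
$$\frac{d}{dv}h(X+\sqrt vZ)=\frac n{2v}-\frac{\mathrm{mmse}_X(v)}{2v^2}. \tag{9}$$
Also, $h(X+\sqrt vZ)$ decreases to $h(X)$ as $v\downarrow0$, by lower semicontinuity of relative entropy.

We follow the monotonicity argument of [2, 20]. Condition on $\xi$ and restrict to times $1,\dots,T$. We may realize $\bar S+\sqrt vZ$ as $N^{-1/2}\sum_j(Y^j+\sqrt vZ^j)$. Observing every summand can only help, so $\mathrm{mmse}_{\bar S}(v)\ge\mathrm{mmse}_Y(v)$. Integrate (9) over $(0,\sigma^2]$, average over $\xi$, and pass to rates:
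$$\bar h(\bar S)\ge\bar h(\bar S+\sigma Z)-\big[\bar h(Y+\sigma Z)-\bar h(Y)\big].$$
Under Assumption 1(a), the bracket is finite. It tends to zero with $\sigma$, because the infima over $T$ and over $\sigma$ commute. The rate $\bar h(G+\sigma Z)$ is finite and at least $\bar h(G)$. Lemma 6 therefore gives
$$\liminf_N\Big(\bar h(S)-\frac d2\log N\Big)\ge\bar h(G),\quad\text{and the left side exceeds }-\infty. \tag{10}$$

### B.4 Removing the Noise: Counts

We prove (10) under Assumption 1(b). Let $\Lambda$ be the group generated by the moves, and let $\kappa$ be its index. The set of moves contains zero and is closed under negation and time shifts.

**Change of basis.** Fix $b\ge1$. The elements of $\Lambda$ supported on $\{1,\dots,b\}$ form a sublattice of $\mathbb Z^{db}$ of index at most $\kappa$. Choose a basis $w_1,\dots,w_{db}$, and choose $r$ so that each $w_i$ is a sum of $r$ moves.

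Let $\pi_i(\xi)$ be one minus the total variation distance between the conditional law of $Y^1+\dots+Y^r$ and its translate by $w_i$. Coupling the $r$ units separately bounds $\pi_i$ below by the product of the overlaps of those moves. Hence $\mathbb E\log\pi_i>-\infty$.

Let $T$ be a multiple of $b$, and let $W$ be block diagonal with $T/b$ copies of the basis matrix. Its least singular value $\tau>0$ does not depend on $T$. With $U$ independent and uniform on $[0,1]^{dT}$, set
$$X=W^{-1}S_{1:T},\qquad V=X+U+\sigma\sqrt N\,Z .$$
Since $h(U)=0$, we have $h(X+U\mid\xi)=I(X;X+U\mid\xi)\le h(S_{1:T}\mid\xi)$. Also, $WV$ is obtained in law from $S_{1:T}+\tau\sigma\sqrt NZ$ by adding independent noise. Thus
$$h(S_{1:T}+\tau\sigma\sqrt NZ\mid\xi)\le h(WV\mid\xi)\le h(S_{1:T}\mid\xi)+\frac Tb\log\kappa+I(Z;V\mid\xi). \tag{11}$$
The coordinates of $Z$ are independent, so $I(Z;V\mid\xi)\le\sum_uI(Z_u;V\mid Z_{\ne u},\xi)$.

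**One coordinate.** Column $u$ of $W$ is a shift $w$ of some $w_i$, and its overlap $\pi$ has the law of $\pi_i$. We extract a Bernoulli part, as in [6, 8].

The conditional law of a sum of $r$ units dominates both a measure $\nu$ of mass $\pi$ and the translate of $\nu$ by $w$. It therefore dominates their average. So this sum can be represented as $Y'+\beta\epsilon w$, where $\beta\in\{0,1\}$ has conditional mean $\pi$ and $\epsilon$ is a fair bit independent of $(Y',\beta,\xi)$.

Apply this to $\lfloor N/r\rfloor$ disjoint groups of units. We obtain $S=S'+B_nw$, where $n\sim\mathrm{Bin}(\lfloor N/r\rfloor,\pi)$ given $\xi$, and $B_n\sim\mathrm{Bin}(n,\frac12)$ given $(S',n,\xi)$. The pair $(S',n)$ is independent of $Z$, so revealing it can only increase the information about $Z_u$. Once it is revealed, only $V_u$ is informative. Given $n$, the information equals
$$h(B_n+U_u+\sigma\sqrt NZ_u)-h(B_n)\le\frac12\log\Big(1+\frac{12\sigma^2N}{n+1}\Big)+\delta_n .$$
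The inequality is the Gaussian maximum entropy bound, with
$$\delta_n=\tfrac12\log\big(2\pi e(\tfrac n4+\tfrac1{12})\big)-h(B_n).$$
The sequence $\delta_n$ is bounded and tends to zero, since $h(B_n)=\frac12\log(\pi en/2)+o(1)$ [8, Proposition 3.1].

Use Jensen's inequality and $\mathbb E[(n+1)^{-1}\mid\xi]\le r/(N\pi)$ to get
$$I(Z_u;V\mid Z_{\ne u},\xi)\le\tfrac12\,\mathbb E\log(1+12r\sigma^2/\pi_i)+o(1).$$
The $o(1)$ term, as $N\to\infty$, depends on $u$ only through $i$.

Divide (11) by $T$, let $T\to\infty$, and apply Lemma 6:
$$\liminf_N\Big(\bar h(S)-\frac d2\log N\Big)\ge\bar h(G+\tau\sigma Z)-\frac{\log\kappa}b-\frac1{2b}\sum_{i=1}^{db}\mathbb E\log\Big(1+\frac{12r\sigma^2}{\pi_i}\Big).$$
The right side is finite. Let $\sigma\to0$, using dominated convergence, and then $b\to\infty$. This proves (10).

### B.5 Proof of (i) and (ii)

Let $\Sigma_N=N^{-1}\mathbb E[\operatorname{Cov}(S_0\mid S_{<0},\xi)\mid\xi]$, so that $\mathcal E_N=\mathbb E\operatorname{tr}\Sigma_N$. The forecast (4) shows that $\Sigma_N\preceq\Sigma$.

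Put $a_N=0$ in case (a) and $a_N=1/(12N)$ in case (b). Apply the maximum entropy bound to the forecast error given $(S_{-p:-1},\xi)$, and let $p\to\infty$. In case (b), first add a uniform vector on the unit cube, which turns Shannon entropy into differential entropy. We obtain
$$\bar h(S)-\frac d2\log N\le\frac12\mathbb E\log\det\big(2\pi e(\Sigma_N+a_NI)\big)\le\frac12\mathbb E\log\det\big(2\pi e(\Sigma+a_NI)\big). \tag{12}$$
By monotone convergence, the right side tends to $\frac12\mathbb E\log\det(2\pi e\Sigma)$, which equals $\bar h(G)$ by the chain rule. Together with (10), this proves (ii).

All three terms of (12) now have the same finite limit. Hence the ratio
$$\varrho_N=\frac{\det(\Sigma_N+a_NI)}{\det(\Sigma+a_NI)}\in[0,1]$$
tends to one in probability. If $0\prec P\preceq Q$, then $P\succeq(\det P/\det Q)\,Q$, because the eigenvalues of $Q^{-1}P$ lie in $(0,1]$. Thus $\operatorname{tr}(\Sigma-\Sigma_N)\le(1-\varrho_N)\operatorname{tr}(\Sigma+I)$. Dominated convergence proves (i). ∎

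## C Proof of Theorem 3

**Dividing the labels by $f$.** For equivalent paths, let $c(p,p')$ be the constant coefficient of $w(p,p')/f$. It is additive: $c(p,p')=c(p,p'')+c(p'',p')$.

Since $f$ is a polynomial with $f(0)\neq0$, the exponents of $w/f$ lie between the smallest and largest exponents of $w$. If $p_0=p_0'$, let $p''$ follow $p$ up to time zero and $p'$ afterwards. Then $w(p,p'')$ has only positive exponents and $w(p'',p')$ has only negative ones. Hence $c(p,p')=0$.

Fix a path $p^*$. By irreducibility and aperiodicity, every finite segment of a path extends to a path equivalent to $p^*$. So $\zeta(p_0)=c(p,p^*)$ is a well-defined integer function on the states.

Any equivalent pair can be altered identically at remote times so that both paths become equivalent to $p^*$. This leaves $w(p,p')$ unchanged. Thus $c(p,p')=\zeta(p_0)-\zeta(p_0')$ for all equivalent pairs, and shifting time gives
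$$w(p,p')=f(z)\sum_t\big(\zeta(p_t)-\zeta(p_t')\big)z^t. \tag{13}$$
Write $f=\sum_kf_kz^k$. By (13), $g(p_0)-\sum_kf_k\zeta(p_{-k})$ takes the same value on equivalent paths. It depends on a finite segment only, so it is a constant $a$. With $\tilde Y_t=\zeta(x_t)$ and $\tilde S=\sum_j\tilde Y^j$,
$$S_t=Na+\sum_kf_k\tilde S_{t-k}. \tag{14}$$

**The quotient satisfies Assumption 1(b).** Two path segments with the same endpoints both have positive probability, and they induce the same conditional law outside their window. By (13), each $w(p,p')/f$ is therefore a move of $\tilde Y$. The group generated by the moves is shift-invariant, so it is an ideal $\Lambda$ of $\mathbb Z[z,z^{-1}]$. Its elements have greatest common divisor one.

By Gauss's lemma and Bézout's identity over $\mathbb Q$, the ideal contains a nonzero integer $n$. Let $\mathcal Q=\mathbb Z[z,z^{-1}]/\Lambda$. For each prime $\ell$, some element of $\Lambda$ is nonzero modulo $\ell$, so $\mathcal Q/\ell\mathcal Q$ is finite. Each group $m\mathcal Q/m\ell\mathcal Q$ is an image of $\mathcal Q/\ell\mathcal Q$. Since $n\mathcal Q=0$, induction over the prime factors of $n$ shows that $\mathcal Q$ is finite.

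The chain converges to its stationary law from every state, so $D(\tilde Y)$ is constant by (6). Theorem 2 thus applies to $\tilde Y$, with $\Sigma$ equal to its linear error $\tilde{\mathcal E}_{\rm lin}$.

**The two histories are equivalent.** Every power of the transition matrix is irreducible. So, almost surely, $\tilde S$ has average $N\,\mathbb E\tilde Y_0$ along every backward arithmetic progression.

Suppose two bounded integer sequences with this property produce the same $S_{<0}$ in (14). Their difference $u$ satisfies $\sum_kf_ku_{t-k}=0$ for $t<0$. Any $\deg f$ consecutive terms determine $u$ in both directions, and only finitely many such tuples occur. Hence $u$ is periodic, and the averages force $u=0$. An injective Borel map has a Borel inverse on its image, so $S_{<0}$ and $\tilde S_{<0}$ generate the same $\sigma$-field up to null sets.

Given this past, $S_0$ equals $f(0)\tilde S_0$ plus a known number. Therefore $\bar h(S)=\bar h(\tilde S)$ and $\mathcal E_N\to f(0)^2\tilde{\mathcal E}_{\rm lin}$. By (14) and the Kolmogorov–Szegő formula, $\mathcal E_{\rm lin}=\mathrm{Mah}(f)^2\tilde{\mathcal E}_{\rm lin}$. Jensen's formula gives $|f(0)|/\mathrm{Mah}(f)=\prod_{|\alpha|<1}|\alpha|$, and both limits follow. ∎

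## D Proof of Theorem 4

We combine a resampling identity in the style of [4] with the Gaussian smoothing approach of [3, 16]. Let $X=S_{1:T}-\mathbb ES_{1:T}$, $K=\operatorname{Cov}X$ and $\lambda=\lambda_{\min}(K)$. We may take $V=X+\sqrt vZ$. Define
$$\Delta_i=X-X^{(i)},\qquad M_i=\mathbb E[\Delta_i\mid e_1,\dots,e_i],\qquad \widehat K=\sum_iM_i\Delta_i^\top .$$
The $M_i$ are the martingale increments of $X$, and $M_i$ has mean zero given all variables other than $e_i$. Hence $X=\sum_iM_i$ and $\mathbb E\widehat K=K$.

Put $a_{ti}=\sum_jc_{jt,i}$. Since every $c_{jt,i}\le1$, Assumption 2 gives
$$\|\Delta_{it}\|_6,\ \|M_{it}\|_6\le a_{ti},\qquad\sum_ia_{ti}\le N,\qquad\|\Delta_i\|_6,\ \|M_i\|_6\le1. \tag{15}$$
These bounds also ensure that the series below converge absolutely in $L^2$.

**An identity for the denoiser.** For bounded measurable $\phi$,
$$\mathbb E[X\phi(V)]=\sum_i\mathbb E\big[M_i(\phi(V)-\phi(V-\Delta_i))\big].$$
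Let $\delta_i=\Delta_i/\sqrt v$ and $\chi_i=\mathbf 1\{|\delta_i|\le1\}$. We rewrite the term containing $\phi(V-\Delta_i)$ in two ways.

- On $\{\chi_i=1\}$, translating $Z$ replaces $\phi(V-\Delta_i)$ by $L_i\phi(V)$, where $L_i=\exp(-\delta_i\cdot Z-|\delta_i|^2/2)$.
- On $\{\chi_i=0\}$, exchanging $e_i$ and $e_i'$ replaces $M_i\phi(V-\Delta_i)$ by $M_i^{(i)}\phi(V)$.

It follows that
$$\mathbb E\Big[X-\frac{KZ}{\sqrt v}\,\Big|\,V\Big]=\mathbb E\Big[\frac{(\widehat K-K)Z}{\sqrt v}+\sum_ir_i\,\Big|\,V\Big], \tag{16}$$
where
$$r_i=\chi_iM_i(1-L_i-\delta_i\cdot Z)+(1-\chi_i)\big(M_i-M_i^{(i)}-M_i\,\delta_i\cdot Z\big).$$

**The remainder.** Write $s=|\delta_i|^2$. For $s\le1$,
$$\mathbb E_Z(1-L_i-\delta_i\cdot Z)^2=e^s-1-s\le s^2.$$
For $s>1$, both $1$ and $\sqrt s$ are at most $s$. In either case,
$$(\mathbb E_Zr_{it}^2)^{1/2}\le\big(2|M_{it}|+|M_{it}^{(i)}|\big)|\Delta_i|^2/v .$$
Hölder's inequality and (15) give $\|r_{it}\|_2\le3a_{ti}/v$. Hence $\mathbb E|\sum_ir_i|^2\le9TN^2/v^2$.

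**The fluctuation of $\widehat K$.** Index the labels by $u=(j,t)$. Resample the pair $(e_k,e_k')$. The difference $Y_u-Y_u^{(i)}$ then changes in $L^6$ by at most
$$2\min(c_{u,i}^2,c_{u,k}^2)\le2c_{u,i}c_{u,k}.$$
For $k\ne i$, this follows by grouping the four terms in two ways. For $k=i$, it is the triangle inequality.

So $\Delta_i$ changes in $L^6$ by at most $2\sum_uc_{u,i}c_{u,k}$. The same holds for $M_i$, whose change is a conditional expectation of the change in $\Delta_i$. By (15), $\widehat K$ changes in $L^2$, for the Frobenius norm, by at most
$$4\sum_i\sum_uc_{u,i}c_{u,k}\le4b_k,\qquad b_k=\sum_uc_{u,k}.$$
We have $b_k\le1$ and $\sum_kb_k\le NT$. The Efron–Stein inequality, applied to each entry, gives $\mathbb E\|\widehat K-K\|_F^2\le8NT$.

**Integration over the noise level.** Observe that
$$X-KZ/\sqrt v=(I+K/v)\big(X-K(K+vI)^{-1}V\big).$$
Let $\mathrm{gap}(v)=\mathbb E\big|\mathbb E[X\mid V]-K(K+vI)^{-1}V\big|^2$. By (16) and the last two estimates,
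$$\mathrm{gap}(v)\le\Big(\frac v{\lambda+v}\Big)^2\Big(\frac{16NT}v+\frac{18N^2T}{v^2}\Big)\le18T\,\frac{Nv+N^2}{(\lambda+v)^2}.$$
This gap is the mmse of a Gaussian vector with covariance $K$ minus $\mathrm{mmse}_X(v)$. The divergence $\mathrm{KL}(\mathcal L(V)\|\gamma)=h(\gamma)-h(V)$ is at most $\frac12\log\det(I+K/v)$, so it vanishes as $v\to\infty$. By (9), with $\rho=N/(\lambda+v)$,
$$\mathrm{KL}(\mathcal L(V)\|\gamma)=\int_v^\infty\frac{\mathrm{gap}(u)}{2u^2}\,du\le9T\int_v^\infty\frac{N/u+N^2/u^2}{(\lambda+u)^2}\,du\le\frac{9T(\rho+\rho^2)}v .$$

Finally, the chain rule and the maximum entropy bound give
$$h(\gamma)=\frac12\sum_t\log(2\pi e\,\mathcal E_t^{\rm lin}),\qquad h(V)\le\frac12\sum_t\log(2\pi e\,\mathcal E_t^{\rm opt}).$$
Subtracting proves the first inequality of the theorem. ∎
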